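# Spurious dimensions in doubly standardized data with autocorrelated heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a data matrix is often estimated after both its columns and its rows have been standardized. We ask whether this protects the leading eigenvalues from heavy-tailed noise. We study one round of standardization (columns, then rows) of an $n\times m$ matrix with $n/m\to c\in(0,\infty)$, a fixed number of bounded delocalized spikes, and noise rows that are independent AR(1) series. Without autocorrelation, any finite moment of order above two gives the same first-order limits as Gaussian noise. With any fixed nonzero autocorrelation, the critical order jumps to $2+2/(\lfloor\lambda_+\rfloor+1)$, where $\lambda_+$ is the edge of the bulk. If the innovations have a regularly varying tail whose index $\alpha$ lies strictly between 2 and this value, spurious eigenvalues gather at the integers. There are $n^{1-\ell(\alpha-2)/2+o(1)}$ of them near each integer $\ell$ strictly between $\lambda_+$ and $2/(\alpha-2)$. Unless $2/(\alpha-2)$ is an integer, the largest noise eigenvalue converges to its integer part. The matching upper bound rests on a weighted Hardy inequality.

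**Keywords:** dimension estimation; double standardization; heavy tails; autoregressive noise; spiked model; profile likelihood.

## 1. Introduction

Suppose that a matrix $X\in\mathbb R^{n\times m}$, with samples in its rows and features in its columns, is the sum of a signal of rank $k$ and noise,
$$X=WL+F. \tag{1}$$
Deng and Craiu [1] estimate the effective rank $k$ from the sample eigenvalues, using a penalized probabilistic principal component analysis. Their simulated data are first doubly standardized. In their most demanding scenario, the noise is autoregressive along the features and has Student $t$ innovations. Every method they compare sees only the eigenvalues that result from this preprocessing. It is therefore natural to ask whether double standardization stops such noise from creating eigenvalues that look like signal.

Earlier work on spurious eigenvalues can be sorted by the amount of standardization applied.

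With none, the largest eigenvalue stays at the edge of the bulk under a fourth moment [2]. For tails of index below four it diverges, both for independent entries [3] and for rows that are linear processes [4].

With the rows standardized, one obtains the sample correlation matrix [5,6]. The closest result to ours is that of Li, Lin, Liu, Xie and Zhao [7], for independent entries. They show that outliers arise when several rows have a very large entry in the same column, so that the critical tail index is a step function of the aspect ratio. A related transition holds for the smallest eigenvalue [8].

Standardization on both sides was studied as an algorithm by Olshen and Rajaratnam [9], who attribute it to Efron. Two-sided scalings have also been used to estimate rank under independent heteroscedastic noise [10,11]. We are not aware of earlier results on the extreme eigenvalues of doubly standardized data whose noise is both dependent and heavy-tailed.

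Here we answer the question for AR(1) noise, for every aspect ratio and every value of the autocorrelation. When the entries are independent and have a moment of order above two, column standardization neutralizes the collisions found in [7]. Any nonzero autocorrelation brings them back in a new form. A collision of $\ell$ rows now detaches from the bulk and produces an eigenvalue near the integer $\ell$. We also show that no other arrangement of $\ell$ large innovations can produce an eigenvalue beyond $\max(\lambda_+,\ell)$. This is the main difficulty, and it is what makes the threshold exact.

Section 2 specifies the model. Section 3 states the results and their consequence for the penalized profile likelihood. Section 4 applies them to the noise scenarios of [1], and Section 5 concludes. The proofs are in the appendices.

## 2. The doubly standardized model

Throughout, $n/m\to c\in(0,\infty)$, while $k\ge0$ and $\rho\in(-1,1)$ are fixed. The noise in (1) is
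$$F_{ij}=\sqrt{1-\rho^2}\sum_{l\ge0}\rho^l\xi_{i,j-l},$$
where the $\xi_{ij}$ are independent copies of a fixed variable $\xi$ with mean zero and variance one. Each row of $F$ has covariance $T=(\rho^{|j-j'|})$.

The matrix $L\in\mathbb R^{k\times m}$ has independent standard Gaussian entries and is independent of $F$. The loadings are deterministic and satisfy
$$W^\top\mathbf 1=0,\qquad \max_{i,j}|W_{ij}|\to0,\qquad W^\top W\to\operatorname{diag}(\theta_1,\dots,\theta_k),$$
with $\theta_1\ge\dots\ge\theta_k>0$. We put $\theta_i=0$ for $i>k$. The first condition is no restriction, because the columns will be centred.

By *double standardization* we mean one round of the procedure in [9]. Each column is centred and scaled to a common length. Each row is then centred and scaled to length one. Call the result $Y$. The matrix $\hat\Phi=YY^\top$ has unit diagonal, as required in [1], and its eigenvalues are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$.

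Put $r=|\rho|$, $t_+=(1+r)/(1-r)$ and $t_-=1/t_+$. For $\mu>t_+$, define
$$\psi(\mu)=\frac1{\sqrt{(\mu-t_+)(\mu-t_-)}},\qquad f(\mu)=\mu\{c+\psi(\mu)\},\qquad \vartheta(\mu)=\frac{c\mu}{1+\psi(\mu)}.$$
Direct integration shows that $\psi(\mu)$ is the average of $t/(\mu-t)$ over the spectral density $t=(1-\rho^2)/|1-\rho e^{\mathrm i\omega}|^2$. Hence $f$ is strictly convex. It diverges at both ends of its domain, so it has a unique minimizer $\mu_+$.

The edge of the bulk is $\lambda_+=f(\mu_+)>1$. The function $\vartheta$ is increasing, and we set
$$\Lambda(\theta)=\begin{cases}f(\vartheta^{-1}(\theta)),&\theta>\vartheta(\mu_+),\\ \lambda_+,&\text{otherwise.}\end{cases}$$

**Remark 1.** The function $\Lambda$ gives the sample location of a spike under light-tailed noise [12,13]. For $\rho=0$ we recover $\lambda_+=(1+\sqrt c)^2$, and $\Lambda(\theta)=(1+\theta)(1+c/\theta)$ for $\theta>\sqrt c$.

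## 3. Leading eigenvalues under heavy-tailed noise

### 3.1. The critical tail index

Define
$$\alpha_*=\begin{cases}2,&\rho=0,\\[2pt] 2+\dfrac{2}{\lfloor\lambda_+\rfloor+1},&\rho\ne0.\end{cases}$$

**Theorem 3.1.** *If $\mathbb E|\xi|^p<\infty$ for some $p>\alpha_*$, then $\hat\lambda_i\to\Lambda(\theta_i)$ in probability for every fixed $i$.*

For $\rho\neq0$, the next result shows that $\alpha_*$ cannot be lowered, and describes the spectrum when the tail is heavier.

**Theorem 3.2.** *Let $\rho\ne0$, and let $\mathbb P(|\xi|>x)$ be regularly varying with index $-\alpha$, where $2<\alpha\le\alpha_*$. Put $\gamma=2/(\alpha-2)$.*

*(a) If $\gamma$ is not an integer, then for every fixed $i$,*
$$\hat\lambda_i\to\max\{\Lambda(\theta_i),\lfloor\gamma\rfloor\}\quad\text{in probability.}$$

*(b) Let $\ell$ be an integer with $\lambda_+<\ell<\gamma$, and let $0<\eta<\min(1,\ell-\lambda_+)$. The number of eigenvalues in $(\ell-\eta,\ell+\eta)$ and the number in $(\ell-\eta,\infty)$ are both*
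$$n^{1-\ell/\gamma+o_P(1)}.$$

*(c) Suppose that $\gamma$ is an integer and that $x^\alpha\mathbb P(|\xi|>x)$ has a finite positive limit. For all $\eta>0$ and $d\ge1$, the probability that at least $d$ eigenvalues lie in $(\gamma-\eta,\gamma+\eta)$ has a positive lower limit.*

The proofs are in Appendix C.

**Remark 2.** The integers have a simple explanation. A very large innovation dominates a long stretch of consecutive columns. Suppose that $\ell$ rows receive such innovations, of comparable size, in the same column. Column standardization caps each column of the stretch, and in doing so nearly erases the other rows there. The stretch is long, so it still dominates the $\ell$ rows. Row standardization then turns those rows into nearly the same unit vector, up to sign. The result is an almost isolated block of rank one, with squared singular value $\ell$. When $\rho=0$ the stretch is a single column, and the cap is enough.

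**Remark 3.** The critical index is discontinuous at $\rho=0$, although $\lambda_+$ is continuous. The locations of the integer eigenvalues involve neither $c$ nor $\rho$. In the one-sided problem of [7], by contrast, the outliers interact with the bulk and are located through the spike map.

### 3.2. Consequences for the penalized profile likelihood

Take the second penalty of [1], namely $-\operatorname{rank}(W)/\zeta^2$, where $\zeta^2$ is the noise variance. With tuning parameter $\delta>0$, the profile log-likelihood is, up to an additive constant,
$$l_p(q;\delta)=-\frac m2\Big\{\sum_{i\le q}\log\hat\lambda_i+(n-q)\log\frac{\delta q+\sum_{i>q}\hat\lambda_i}{n-q}\Big\}.$$
Write $\phi(x)=x-1-\log x$. Let $\lambda_*=\lambda_+$ in the setting of Theorem 3.1, and $\lambda_*=\lfloor\gamma\rfloor$ in the setting of Theorem 3.2(a).

**Corollary 3.3.** *In either setting, fix $\delta$ and $q_{\max}>k\ge1$, and let $\hat k$ maximize $l_p(q;\delta)$ over $0\le q\le q_{\max}$. With probability tending to one:*

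- *$\hat k=q_{\max}$ if $\delta<\phi(\lambda_*)$;*
- *$\hat k=k$ if $\phi(\lambda_*)<\delta<\phi(\Lambda(\theta_k))$;*
- *$\hat k<k$ if $\delta$ exceeds both $\phi(\lambda_*)$ and $\phi(\Lambda(\theta_k))$.*

Thus, in the second setting, a spike with $\lambda_+<\Lambda(\theta_k)\le\lfloor\gamma\rfloor$ leaves no interval of successful tuning parameters. The same spike would be recovered under Gaussian noise.

## 4. Application to the simulation scenarios

Scenario 3 of [1] has $n/m=0.02$, autocorrelations $0.1$, $0.4$ and $0.7$, and Student innovations with 3, 5 or 10 degrees of freedom. We take the innovations to be independent across rows and scaled to unit variance. The tail index of $t_\nu$ is $\nu$. Table 1 gives the conclusions for this noise in the limit described in Section 2.

| $\rho$ | $\lambda_+$ | $\alpha_*$ | $t_5$, $t_{10}$ | $t_3$ |
|---|---|---|---|---|
| 0 | 1.30 | 2 | Gaussian limits | Gaussian limits |
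| 0.1 | 1.31 | 3 | Gaussian limits | critical |
| 0.4 | 1.37 | 3 | Gaussian limits | critical |
| 0.7 | 1.57 | 3 | Gaussian limits | critical |

**Table 1.** Behaviour of the leading eigenvalues for $c=0.02$. In the critical cases, spurious eigenvalues near 2 occur with probability bounded away from zero.

A slightly heavier tail shows the whole staircase. With $t_{2.3}$ innovations and any of the three nonzero autocorrelations, the largest noise eigenvalue tends to 6. The numbers of eigenvalues near $2,3,4,5,6$ grow with exponents $0.70$, $0.55$, $0.40$, $0.25$ and $0.10$.

These statements are asymptotic. The length of the stretch in Remark 2 grows only logarithmically with the size of the innovation, so sharp integer values should not be expected at $n=100$.

## 5. Concluding remarks

In our model, tails with a moment of order above two do not by themselves change the limits of the leading eigenvalues. Autocorrelation alone moves the edge and the spikes but creates no outliers. Together, they can create polynomially many spurious dimensions. Robustness to each departure separately therefore does not imply robustness to both.

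Several questions remain open. At integer values of $\gamma$ we have not identified the limit law of the largest eigenvalue. We have not treated further rounds of standardization, other linear processes, infinite variance, or spikes that grow with $n$. Corollary 3.3 concerns a fixed tuning parameter and does not cover the voting procedure of [1].

## Appendix A. Deterministic lemmas

Fix an integer $K\ge1$. A *run* $g$ has a start $j_g$, a height $h_g\ne0$ and an interval $J_g=\{j_g,\dots,j_g+K-1\}\subset\{1,\dots,m\}$. Its vector $s_g\in\mathbb R^m$ has entries $s_{gj}=h_g\rho^{j-j_g}$ on $J_g$ and zero elsewhere. For a finite family of runs, put
$$\Delta=\frac{r^{2K}}{1-r^2}\sum_gh_g^2 .$$
In our application $\Delta$ will be negligible.

**Lemma A.1 (weighted Hardy inequality).** *Suppose that each column lies in at most $d$ of the intervals $J_g$. Let $u_j\ge1+\sum_gs_{gj}^2$ and $e_g=\sum_js_{gj}^2/u_j$. Then, for all $y\in\mathbb R^m$,*
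$$\sum_g\frac{(s_g\cdot y)^2}{t_++de_g}+\frac{y^\top Ty}{t_+}\le\sum_ju_jy_j^2+\Delta|y|^2 .$$
*If $\rho=0$, the inequality holds with $d=0$, whatever the overlaps.*

*Proof.* For $\rho=0$ and $d=0$, the left side equals $\sum_j(1+\sum_gs_{gj}^2)y_j^2$, which proves that case.

Let $r>0$. Taking absolute values can only increase the left side, so assume that $\rho=r$, $h_g>0$ and $y\ge0$. Extend $y$ by zero and $u$ by one to all of $\mathbb Z$, and put $w_j=\sum_{l\ge0}r^ly_{j+l}$. Then
$$w_j=y_j+rw_{j+1},\qquad s_g\cdot y\le h_gw_{j_g},\qquad \frac{y^\top Ty}{t_+}=(1-r)^2\sum_{j\in\mathbb Z}w_j^2 .$$

We construct a telescoping quadratic form, that is, a storage function in the sense of [14]. Define
$$p_{gj}=\frac{s_{gj}^2}{t_++d\sum_{l\ge j}s_{gl}^2/u_l},\qquad p'_{gj}=\frac{s_{gj}^2}{t_++d\sum_{l>j}s_{gl}^2/u_l}.$$
Let $P_j=\sum_gp_{gj}$ and $P_j'=\sum_gp'_{gj}$.

Fix $j$ and drop it from the notation. We have $p_g=p'_g/(1+dp'_g/u)$, and at most $d$ of these terms are nonzero. Jensen's inequality therefore gives
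$$P\le\frac{uP'}{u+P'}.$$

Also $P'\le t_-(u-1)$. Put $\kappa=(1-r)/r$. Since $r(1+\kappa)=1$ and $r(1+t_-)=1-t_-$,
$$r(u+P')(u+P'+\kappa)\le\{1+(1+t_-)(u-1)\}\{1+(1-t_-)(u-1)\}\le u^2 .$$
It follows that
$$\frac{u(P'+\kappa)}{u+P'+\kappa}-\frac{uP'}{u+P'}=\frac{\kappa u^2}{(u+P')(u+P'+\kappa)}\ge\kappa r=1-r .$$
Hence $1-r+P\le u(P'+\kappa)/(u+P'+\kappa)$.

Now use the inequality $\frac{ab}{a+b}(x+x')^2\le ax^2+bx'^2$, with $a=u_j$, $b=P_j'+\kappa$, $x=y_j$ and $x'=rw_{j+1}$. This gives
$$(1-r+P_j)w_j^2\le u_jy_j^2+\{r(1-r)+r^2P_j'\}w_{j+1}^2 .$$

Sum over $j\in\mathbb Z$. Whenever $j$ and $j+1$ both lie in $J_g$, we have $r^2p'_{gj}=p_{g,j+1}$. The terms of each run therefore telescope, leaving
$$(1-r)^2\sum_jw_j^2+\sum_g\frac{h_g^2w_{j_g}^2}{t_++de_g}\le\sum_ju_jy_j^2+\sum_g\frac{h_g^2r^{2K}}{t_+}w_{j_g+K}^2 .$$
Finally, $w_j^2\le|y|^2/(1-r^2)$ for every $j$. ∎

Now assign each run to a row, and let $s$ be the matrix whose row $s_i$ is the sum of the runs assigned to it. A *cluster* is a maximal set of runs connected through overlapping intervals. The *incidence graph* has the rows and the clusters as its vertices, with one edge for each run.

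**Lemma A.2.** *Suppose that the incidence graph is a forest. Let $\mu\ge\mu_+$ and $\lambda=f(\mu)$. If $\rho\ne0$, suppose also that each cluster has at most $\ell$ runs, where $\ell\le\lambda$. Let $u_j\ge1+\sum_is_{ij}^2$ and $e_i=\sum_js_{ij}^2/u_j$. Then*
$$\sum_i\frac{(s_i\cdot y)^2}{\mu+\lambda e_i}+\frac{y^\top Ty}{\mu}\le\sum_ju_jy_j^2+\Delta|y|^2 .$$

*Proof.* Put $\tau=c+\psi(\mu)=\lambda/\mu$ and $\bar t=(t_++t_-)/2$. Since $f'(\mu)\ge0$, and since $(\mu-\bar t)\psi\ge1$ by the inequality of means,
$$\tau\ge-\mu\psi'=\mu(\mu-\bar t)\psi^3\ge\mu\psi^2 .$$
Thus $(\mu-t_+)\tau\ge\mu/(\mu-t_-)>1$. With $\omega=1-1/\lambda$, this says that
$$\omega\mu=\mu-1/\tau\ge t_+. \tag{A1}$$

Root each tree at a row. Each cluster has exactly one edge leading towards the root. Call that run *leading*, and call the other runs of the cluster *following*. Each row has at most one following run.

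The runs of a row lie in different clusters. They therefore have disjoint supports, and $e_i$ is the sum of their $e_g$. By the Cauchy–Schwarz inequality,
$$\sum_i\frac{(s_i\cdot y)^2}{\mu+\lambda e_i}\le\sum_{g\text{ leading}}\frac{(s_g\cdot y)^2}{\lambda e_g}+\sum_{g\text{ following}}\frac{(s_g\cdot y)^2}{\mu+\lambda e_g}.$$

We have $(s_g\cdot y)^2\le e_g\sum_{j\in J_g}u_jy_j^2$, and the leading runs have disjoint intervals. The first sum is therefore at most $\lambda^{-1}\sum_ju_jy_j^2$.

Apply Lemma A.1 to the following runs, with $d=\ell-1\le\omega\lambda$, or with $d=0$ if $\rho=0$. By (A1), the second sum plus $y^\top Ty/\mu$ is at most $\omega(\sum_ju_jy_j^2+\Delta|y|^2)$. Adding the two bounds completes the proof. ∎

## Appendix B. Probabilistic lemmas

"With high probability" means with probability tending to one. Matrix norms are operator norms. We write $M_i$ for a row of $M$ and $M^j$ for a column, and $P_n=I-\mathbf 1\mathbf 1^\top/n$. The *dilation* of $M$ is the symmetric matrix $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$.

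### B.1. Results used

**(R1)** The following combines the sharp concentration inequality of [15] with Lehner's formula [16]. Let $\mathcal X=\mathcal X_0+\bar{\mathcal X}$ be a symmetric matrix of size $D$. Here $\mathcal X_0$ is deterministic, and $\bar{\mathcal X}$ is a sum of independent centred symmetric matrices, each of norm at most $R$. Let $\sigma^2=\|\mathbb E\bar{\mathcal X}^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. With probability at least $1-2De^{-t}$,
$$\lambda_{\max}(\mathcal X)\le\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+\mathcal X_0+\mathbb E[\bar{\mathcal X}Z\bar{\mathcal X}]\big)+C\big\{(v\sigma)^{1/2}(\log D)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\},$$
where $C$ is universal.

**(R2)** A convex $a$-Lipschitz function of independent variables with values in $[-b,b]$ deviates from its median by more than $t$ with probability at most $4\exp\{-t^2/(16a^2b^2)\}$ [17].

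**(R3)** By [18,19] and Szegő's theorem for $T$, the empirical spectral distribution of $FF^\top/m$ converges weakly, in probability, to a law $\nu$ with right endpoint $\lambda_+$. For $\mu>\mu_+$,
$$\int\frac{d\nu(x)}{f(\mu)-x}=\frac1{c\mu}.$$

### B.2. Separating the large innovations

Assume that $\mathbb E|\xi|^p<\infty$ with $p>2$. Fix $\epsilon>0$ such that $\beta=p(1/2-\epsilon)-1>0$, and let $K=\lceil\log^2n\rceil$.

A position $(i,j)$ with $1-K\le j\le m$ is a *shock* if $|\xi_{ij}|>n^{1/2-\epsilon}$. Positions are shocks independently, with probability $\pi_n=O(n^{-1-\beta})$. With high probability, no shock has $j\le0$ or $j>m-K$.

To every other shock we attach a run in row $i$, with start $j$ and height $\{(1-\rho^2)/(cm)\}^{1/2}\xi_{ij}$. This defines the matrix $s$, and we put $S=\sqrt c\,s$. Since $\sum_gh_g^2=O_P(n)$, we have $\Delta=o_P(1)$.

Two shocks are *linked* if they share a row or if their columns differ by less than $K$. A *component* is a maximal connected set of shocks.

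**Lemma B.1.** *Let $\ell_0$ be an integer with $(\ell_0+1)\beta>1$. With high probability, every component has at most $\ell_0$ shocks and the incidence graph is a forest. For fixed $\ell\ge1$, the number of shocks in components of size at least $\ell$ is $O_P(K^\ell n^{1-\ell\beta})$.*

*Proof.* Consider a connected set of $\ell$ positions that occupies $a$ rows and forms $b$ clusters. Then $a+b\le\ell+1$, with equality exactly when its incidence graph is a tree. There are $O(n^{a+b}K^\ell)$ such sets, and each consists of shocks with probability $\pi_n^\ell$.

The expected number of connected sets of $\ell$ shocks is therefore $O(K^\ell n^{1-\ell\beta})$. The expected number that contain a cycle is $O(K^\ell n^{-\ell\beta})$. Every shock in a component of size at least $\ell$ belongs to a connected set of size exactly $\ell$. All three claims follow from Markov's inequality. ∎

In particular, $S$ has only $o_P(n)$ nonzero rows and columns.

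We next use a resampling device, as in [20]. Let $\xi'_{ij}=\xi_{ij}$ away from the shocks. At each shock, draw $\xi'_{ij}$ independently from the law of $\xi$ conditioned on $|\xi|\le n^{1/2-\epsilon}$. The array $\Xi'=(\xi'_{ij})$ has independent identically distributed entries, with variance $1+o(1)$. It is independent of the positions and values of the shocks.

Define the filter $\Gamma_{jl}=\sqrt{1-\rho^2}\,\rho^{j-l}\,1\{l\le j\}$ for $1\le j\le m$ and $1-K\le l\le m$. It satisfies $\Gamma\Gamma^\top\preceq T$ and $\|\Gamma\Gamma^\top-T\|\to0$. Put
$$G=m^{-1/2}(\Xi'-\mathbb E\Xi')\Gamma^\top .$$
Then $\max_{i,j}|G_{ij}|=O(n^{-\epsilon})$, and
$$\|m^{-1/2}F-G-S\|=o_P(1). \tag{B1}$$

To see (B1), note that the difference has four parts.

- The innovations with $j\le-K$ contribute a polynomial in $n$ times $r^K$.
- So do the parts of the runs beyond their first $K$ columns.
- The resampled values form a matrix with at most $\ell_0$ nonzero entries in each row and column. They contribute $O(n^{-\epsilon})$.
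- The mean contributes $O(\sqrt n\,|\mathbb E\xi'|)=O(n^{-\epsilon-\beta})$.

For the dilation of $G$, the parameters of (R1) satisfy $\sigma=O(1)$, $v=O(n^{-1/2})$ and $R=O(n^{-\epsilon})$. With $t=2\log D$, the error term is $o(1)$. The same holds for the dilation of $AGB$ whenever $A$ and $B$ are deterministic contractions. Taking $Z=I$ shows that $\|G\|\le C$ with high probability.

Finally, define
$$u_j=1+\sum_is_{ij}^2,\qquad e_i=\sum_j\frac{s_{ij}^2}{u_j},\qquad b_j=u_j^{-1/2},\qquad a_i=(1+ce_i)^{-1/2},$$
and let $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$. These matrices depend only on the shocks. Note that $a_i^{-2}=1+|(SB)_i|^2$. Put
$$N=A(G+S)B .$$

**Lemma B.2.** $\|Y-P_nNP_m-m^{-1/2}WL\|=o_P(1)$.

*Proof.* Condition on the shocks and apply (R2), with $a=O(m^{-1/2})$ and $b=2n^{1/2-\epsilon}$. Computing second moments and taking a union bound, we find that, uniformly in $i$ and $j$,
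$$|G^j|^2\to c,\qquad \frac{\mathbf 1^\top G^j}{\sqrt n}\to0,\qquad |(GB)_i|^2\to1,\qquad \frac{(GB)_i\mathbf 1}{\sqrt m}\to0$$
in probability. Every row and every column of $m^{-1/2}WL$ has length $o_P(1)$, again uniformly.

Put $H=X/\sqrt m$. A column of $S$ has at most $\ell_0$ nonzero entries. Its inner products with $G^j$ and with $\mathbf 1/\sqrt n$ are therefore $o(|S^j|)$. With (B1), this gives, uniformly in $j$,
$$|P_nH^j|^2=\{1+o_P(1)\}\,cu_j,\qquad \frac{\mathbf 1^\top H^j}{\sqrt n}=o_P(\sqrt{u_j}).$$
Scale the centred columns to length $\sqrt c$. The scaling factors are then $\hat b_j=\{1+o_P(1)\}b_j$.

The row $n^{-1}\mathbf 1^\top H\hat B$ removed by the centring has length $o_P(1)$. A row of $SB$ has at most $\ell_0K$ nonzero entries. Its inner products with $(GB)_i$ and with $\mathbf 1/\sqrt m$ are therefore $o(|(SB)_i|)$. Hence row $i$ of $P_nH\hat BP_m$ has length $\{1+o_P(1)\}/a_i$. The row factors are thus $\hat a_i=\{1+o_P(1)\}a_i$, uniformly in $i$, and
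$$Y=(\hat AP_n\hat A^{-1})\,\hat AH\hat B\,P_m .$$

The matrix $ASB$ is block diagonal over the components. Each block has at most $\ell_0$ rows, of length at most one. Hence $\|N\|=O_P(1)$, and $\hat AH\hat B=N+m^{-1/2}AWLB+o_P(1)$.

Each row contains a shock with probability $o(1)$, and $L$ is independent of $B$. Second moments then give $(A-I)W=o_P(1)$ and $m^{-1/2}L(B-I)=o_P(1)$.

Each column of $SB$ has squared length at most $c$, and only $o_P(n)$ of them are nonzero. Therefore
$$\sum_i(a_i^{-1}-1)^2\le\|SB\|_{\mathrm F}^2=o_P(n),$$
and likewise $\sum_i(a_i-1)^2=o_P(n)$. It follows that
$$\hat AP_n\hat A^{-1}=I-n^{-1}\hat a\,(1/\hat a)^\top=P_n+o_P(1).$$
Since $P_nW=W$ and $m^{-1/2}L(I-P_m)=o_P(1)$, the lemma follows. ∎

### B.3. An upper bound for the noise

Let $N^{(\ell)}$ be obtained from $N$ by setting to zero the rows that meet a component with more than $\ell$ shocks.

**Lemma B.3.** *For fixed $\ell\ge1$, we have $\|N^{(\ell)}\|^2\le\max(\lambda_+,\ell)+o_P(1)$. If $\rho=0$, then $\|N\|^2\le\lambda_++o_P(1)$.*

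*Proof.* Condition on the shocks, on the event of Lemma B.1. In this proof, set $a_i=0$ for the deleted rows. Choose $\mu\ge\mu_+$ such that $\lambda=f(\mu)$ equals $\max(\lambda_+,\ell)$. For the second claim, take $\mu=\mu_+$ and delete no rows.

Put $z=\sqrt\lambda$, $\psi=\psi(\mu)$ and $\tau=c+\psi$, so that $z^2=\mu\tau$. Define
$$M=\begin{pmatrix}z(I-\psi A^2/\tau)&-ASB\\-BS^\top A&z(I-BTB/\mu)\end{pmatrix}.$$

Consider the quadratic form of $M$ at $(x,y)$, and write $\tilde y=By$. A deleted row contributes $zx_i^2\ge0$. A retained row contributes
$$\frac cz(\mu+\lambda e_i)(a_ix_i)^2-2\sqrt c\,(a_ix_i)(s_i\cdot\tilde y)\ \ge\ -z\,\frac{(s_i\cdot\tilde y)^2}{\mu+\lambda e_i}.$$
The lower right block contributes $z(\sum_ju_j\tilde y_j^2-\tilde y^\top T\tilde y/\mu)$. Lemma A.2 therefore gives $M\succeq-z\Delta I$.

Fix $\eta>0$ and let $Z=(M+\eta I)^{-1}$. For large $n$, this matrix is positive definite and has norm at most $2/\eta$.

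Let $M_0\succ0$ be the matrix $M$ with $A=I$, $B=I$ and $S=0$. The matrices $M-M_0$, $A^2-I$ and $BTB-T$ all have rank $o(n)$. So $Z-(M_0+\eta I)^{-1}$ has rank $o(n)$ and bounded norm. Since $(M_0+\eta I)^{-1}\preceq M_0^{-1}$, we obtain
$$\frac1m\operatorname{tr}(A^2Z_{11})\le\frac\tau z+o(1)=\frac z\mu+o(1).$$
In the same way, using Szegő's theorem,
$$\frac1m\operatorname{tr}(BTBZ_{22})\le\frac{\mu\psi}z+o(1)=\frac{z\psi}\tau+o(1).$$

Let $\mathcal X_0$ and $\bar{\mathcal X}$ be the dilations of $ASB$ and $AGB$. The off-diagonal blocks of $\mathbb E[\bar{\mathcal X}Z\bar{\mathcal X}]$ have norm $O(1/m)$. Up to $o(1)$ in norm, its diagonal blocks are
$$m^{-1}\operatorname{tr}(BTBZ_{22})\,A^2\qquad\text{and}\qquad m^{-1}\operatorname{tr}(A^2Z_{11})\,BTB .$$
Consequently,
$$Z^{-1}+\mathcal X_0+\mathbb E[\bar{\mathcal X}Z\bar{\mathcal X}]\preceq\{z+\eta+o(1)\}I .$$
Apply (R1), and then let $\eta\downarrow0$. ∎

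### B.4. Constructing the integer eigenvalues

**Lemma B.4.** *Let $\rho\ne0$, and let $\mathbb P(|\xi|>x)$ be regularly varying with index $-\alpha<-2$. Fix $\ell\ge1$ and $\eta>0$, and put*
$$\nu_n=n\{n\,\mathbb P(|\xi|>\sqrt n)\}^\ell .$$
*Let $Q_n$ be the number of singular values of $N$ within $\eta$ of $\sqrt\ell$. If $\nu_n\to\infty$, there is $c_0>0$ such that $Q_n\ge c_0\nu_n$ with high probability. If $\nu_n$ has a finite positive limit, then $\liminf_n\mathbb P(Q_n\ge d)>0$ for every $d$.*

*Proof.* Fix a large constant $h_0$. Call a column $j\le m-K$ a *collision* if exactly $\ell$ runs start there with $h_0<|h_g|\le2h_0$. Call it *isolated* if these $\ell$ shocks form a whole component.

Columns are collisions independently. By regular variation, the number of collisions is binomial with mean asymptotic to a positive constant times $\nu_n$. The expected number that are not isolated is $O(\nu_n\,nK\pi_n)=o(\nu_n)$. It therefore suffices to show that each isolated collision supplies a separate singular value near $\sqrt\ell$.

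Take an isolated collision in column $j$, with heights $h_i$. Put
$$h^2=\sum_ih_i^2,\qquad \kappa_l=\frac{h^2r^{2l}}{1+h^2r^{2l}},\qquad \Sigma=\sum_{0\le l<K}\kappa_l .$$
For large $n$,
$$\Sigma\ge\frac{\log h_0}{2\log(1/r)},\qquad \sum_l\kappa_l(1-\kappa_l)\le\frac2{1-r^2}.$$

Let $v$ be the unit vector supported on columns $j,\dots,j+K-1$, with $v_{j+l}$ proportional to $\rho^lb_{j+l}$. Then $v_{j+l}^2=\kappa_l/\Sigma$ and $b_{j+l}^2=1-\kappa_l$. For each of the $\ell$ rows,
$$a_i^{-2}=1+c\,\Sigma\,\frac{h_i^2}{h^2}\ge\frac{c\,\Sigma}{4\ell},\qquad (ASB)_i=\operatorname{sign}(h_i)\sqrt{1-a_i^2}\;v^\top .$$

Let $x$ have entries $\operatorname{sign}(h_i)/\sqrt\ell$ on these rows and zero elsewhere. Put $\delta_0=(\log h_0)^{-1/2}$. The bounds above give
$$|Ax|=O(\delta_0),\qquad |Bv|=O(\delta_0),$$
and the corresponding block of $ASB$ equals $\sqrt\ell\,xv^\top+O(\delta_0)$. The implied constants depend only on $c$, $\rho$ and $\ell$.

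Collect the vectors $x$ and $v$ of all the isolated collisions as the columns of matrices $U$ and $V$. Distinct collisions have disjoint supports. So $U$ and $V$ have orthonormal columns, and $\|AU\|+\|BV\|=O(\delta_0)$. Since $\|G\|\le C$,
$$\|NV-\sqrt\ell\,U\|+\|N^\top U-\sqrt\ell\,V\|=O(\delta_0).$$

By the spectral theorem for the dilation, $N$ has at least as many singular values within $O(\delta_0)$ of $\sqrt\ell$ as $U$ has columns. It remains to choose $h_0$ large. ∎

### B.5. Adding the signal

**Lemma B.5.** *Suppose that $\|N\|^2\le\lambda_*+o_P(1)$, where $\lambda_*\ge\lambda_+$. Let $\lambda>\lambda_*$ differ from every $\Lambda(\theta_i)$. With high probability, exactly $\#\{i:\Lambda(\theta_i)>\lambda\}$ eigenvalues of $\hat\Phi$ exceed $\lambda$.*

*Proof.* We follow the finite-rank reduction of [13]. By Lemma B.2, applied at levels on either side of $\lambda$, it is enough to treat $N_0+m^{-1/2}WL$, where $N_0=P_nNP_m$.

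Write $\lambda=z^2=f(\mu)$ with $\mu>\mu_+$. Let $\mathcal R=(z-\mathcal N_0)^{-1}$, where $\mathcal N_0$ is the dilation of $N_0$. With high probability, $\mathcal R$ is positive definite and has bounded norm.

By (B1) and Lemma B.1, $N_0$ differs from $F/\sqrt m$ by a matrix of rank $o_P(n)$ plus a matrix of norm $o_P(1)$. Hence (R3) gives
$$\frac1n\operatorname{tr}\mathcal R_{11}\to g_1=\frac z{c\mu},\qquad \frac1m\operatorname{tr}\mathcal R_{22}\to g_2=z\Big(\frac1\mu+\frac{1-c}{\lambda}\Big)=\frac{1+\psi(\mu)}z .$$

Put $\mathcal U=\operatorname{diag}(W,L^\top/\sqrt m)$. We claim that
$$\mathcal U^\top\mathcal R\,\mathcal U\to\operatorname{diag}(g_1\theta_1,\dots,g_1\theta_k,\ g_2I_k)\quad\text{in probability.} \tag{B2}$$
For the blocks involving $L$, this follows from Gaussian variance bounds, conditionally on $N_0$.

For the remaining block, note that the rows of $N_0$ are exchangeable. By polarization, it suffices to consider $\sum_{i,j}R_{ij}w_iw_j$, where $R$ is a fixed symmetric matrix of bounded norm and $w$ is a uniformly permuted unit vector with $\sum_iw_i=0$ and $\max_i|w_i|\to0$.

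The diagonal part of this sum has mean $n^{-1}\operatorname{tr}R$ and variance $O(\sum_iw_i^4)=o(1)$. For the off-diagonal part, use
$$\mathbb Ew_1^2w_2^2=O(n^{-2}),\qquad \mathbb Ew_1^2w_2w_3=O(n^{-3}),\qquad \mathbb Ew_1w_2w_3w_4=O(n^{-4}).$$
Together with $\sum_jR_{ij}^2=O(1)$ and $\sum_j|R_{ij}|=O(\sqrt n)$, these show that its second moment is $O(1/n)$. This proves (B2).

Let $\mathcal J$ be the dilation of $I_k$, so that the dilation of the signal is $\mathcal U\mathcal J\mathcal U^\top$. By Sylvester's law of inertia, the number of eigenvalues of $\mathcal N_0+\mathcal U\mathcal J\mathcal U^\top$ above $z$ equals the number of eigenvalues of $\mathcal J\mathcal U^\top\mathcal R\,\mathcal U$ above one. By (B2), the latter eigenvalues converge to
$$\pm(\theta_ig_1g_2)^{1/2}=\pm\{\theta_i/\vartheta(\mu)\}^{1/2}.$$
Finally, $\theta_i>\vartheta(\mu)$ if and only if $\Lambda(\theta_i)>\lambda$. ∎

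## Appendix C. Proofs of the main results

By Lemma B.2, the dilations of $Y$ and $N$ differ by a matrix of bounded rank plus a matrix of norm $o_P(1)$. Counts of singular values in an interval therefore transfer from one to the other, up to a bounded error and an arbitrarily small enlargement of the interval.

The same comparison with $F/\sqrt m$, now with rank $o_P(n)$, and (R3) show that for every fixed $i$,
$$\hat\lambda_i\ge\lambda_+-o_P(1). \tag{C1}$$

**Proof of Theorem 3.1.** Let $\rho\ne0$ and $\ell=\lfloor\lambda_+\rfloor$. Since $p>2+2/(\ell+1)$, we can choose $\epsilon$ so that $(\ell+1)\beta>1$. By Lemma B.1, $N=N^{(\ell)}$ with high probability. Lemma B.3 then gives $\|N\|^2\le\lambda_++o_P(1)$.

If $\rho=0$, Lemma B.3 gives the same bound for any $p>2$. In both cases, Lemma B.5 and (C1) complete the proof. ∎

**Proof of Theorem 3.2.** All moments of order below $\alpha$ are finite. We may therefore take $\beta$ arbitrarily close to $(\alpha-2)/2=1/\gamma$. In Lemma B.4, regular variation gives $\nu_n=n^{1-\ell/\gamma+o(1)}$.

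*(b)* Lemma B.4 supplies at least $n^{1-\ell/\gamma-o(1)}$ eigenvalues in $(\ell-\eta,\ell+\eta)$.

For the upper bound, Lemma B.3 gives
$$\|N^{(\ell-1)}\|^2\le\max(\lambda_+,\ell-1)+o_P(1),$$
and $\max(\lambda_+,\ell-1)<\ell-\eta$. By Lemma B.1, the matrix $N-N^{(\ell-1)}$ has rank $O_P(K^\ell n^{1-\ell\beta})$. This bounds the number of eigenvalues above $\ell-\eta$, up to a bounded error. Now let $\beta\uparrow1/\gamma$.

*(a)* Put $\ell=\lfloor\gamma\rfloor$. Since $\alpha\le\alpha_*$ and $\gamma$ is not an integer, we have $\lambda_+<\ell<\gamma<\ell+1$. Choose $\beta$ with $(\ell+1)\beta>1$. Lemmas B.1 and B.3 give $\|N\|^2\le\ell+o_P(1)$. Part (b) gives $\hat\lambda_i\ge\ell-o_P(1)$ for every fixed $i$. Lemma B.5, with $\lambda_*=\ell$, identifies the limits that exceed $\ell$.

*(c)* With $\ell=\gamma$, the sequence $\nu_n$ has a finite positive limit. Apply the second part of Lemma B.4, increasing $d$ by a constant to allow for the perturbation of bounded rank. ∎

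**Proof of Corollary 3.3.** Since $\sum_i\hat\lambda_i=n$ and $\hat\lambda_1=O_P(1)$, for fixed $q$ we have
$$(n-q)\log\frac{\delta q+\sum_{i>q}\hat\lambda_i}{n-q}=-\sum_{i\le q}(\hat\lambda_i-1-\delta)+o_P(1).$$
Therefore
$$\frac2m\{l_p(q;\delta)-l_p(q-1;\delta)\}\to\phi\big(\max\{\Lambda(\theta_q),\lambda_*\}\big)-\delta$$
in probability. These limits are nonincreasing in $q$, and they equal $\phi(\lambda_*)-\delta$ for $q>k$. Their signs give the three conclusions. ∎
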